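# The minimax rate of bandwidth selection for statistical matching and prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In statistical matching, a regression fitted on $n_0$ source observations is applied to a target population for which only $n_1$ covariate values are available. Barbeito, Cao and Sperlich (2022) proposed a selector of the Nadaraya–Watson bandwidth for this task and stated a relative error of order $n_0^{-1/2}$. We determine the best possible order. Consider one covariate, a regression function and source density of Hölder smoothness $s>5/2$, and a compactly supported target density of Hölder smoothness $\gamma\ge0$. Under overlap, moment and regularity conditions, the minimax relative error is of order

$$n_0^{-1/2}+n_1^{-1/2}+n_0^{-4(s-2)/(4s+1)}+n_0^{-(s-2+\gamma)/(2s)}.$$

A closed-form criterion that uses $s$ but not $\gamma$ attains this rate, both for the linearized risk considered before and for the exact risk. For $n_1\gtrsim n_0$, root-$n_0$ selection is therefore possible if and only if $s\ge17/4$ and $\gamma\ge2$. In particular, the earlier statement, which assumes four derivatives, cannot hold for any selector. For $s>17/4$ and $\gamma\ge2$, one universal choice of pilots gives an asymptotically linear selector, which is efficient under Gaussian errors when both variance components are positive.

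**Keywords** Bandwidth selection · Statistical matching · Covariate shift · Minimax rate · Efficiency

**Mathematics Subject Classification** 62G08 · 62G20 · 62C20

## 1 Introduction

The accuracy with which a bandwidth can be chosen is well understood when a curve is estimated and used in the same population. Much less is known when the curve is learned in one population and used in another, as in data matching, imputation and counterfactual analysis. The risk is then an average over the target distribution, and the best bandwidth depends on both populations.

For this problem Galdo et al. (2008) and Sugiyama et al. (2007) proposed weighted cross-validation. Barbeito, Cao and Sperlich (2022), henceforth BCS, derived a smoothed bootstrap criterion in closed form. Their main asymptotic result, Theorem 4, states that the relative error of the bootstrap bandwidth is $O_P(n_0^{-1/2})$. It assumes four derivatives of the regression function and source density, and imposes no smoothness on the target density. Its benchmark is the best bandwidth for a linearization of the Nadaraya–Watson estimator.

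The closest optimality results concern a single population. For density estimation, Hall and Marron (1991) gave lower bounds for bandwidth selection and Fan and Marron (1992) found the best constant. The exponent $4(s-2)/(4s+1)$ and the threshold $17/4$ go back to Bickel and Ritov (1988). In regression, root-$n$ selectors were developed by Härdle et al. (1992), Neumann (1995) and Heiler and Feng (1998), and Huang and Fan (1999) estimated weighted integrals of squared derivatives. Minimax theory under covariate shift, such as Ma et al. (2023) and Zamolodtchikov (2026), addresses the regression risk and not the error of a selected bandwidth.

We obtain matching upper and lower bounds for the two-population problem with one covariate, for all $s>5/2$ and $\gamma\ge0$, and with no restriction on $n_1/n_0$. The last term of the rate is, to our knowledge, new in bandwidth selection. It shows that a rough target density slows down every selector, even if that density is known. We also show that the linearized benchmark is in general off by a relative amount of order $n_0^{-2/5}$, and we remove this discrepancy.

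Our criterion modifies that of BCS with three known devices. Diagonal terms are left out of the squared bias, as in Hall et al. (1992). The pilot kernel has a flat top (Politis and Romano 1999). The two factors of the squared bias are estimated at different resolutions, in the spirit of Robins et al. (2008) and Newey and Robins (2018).

Section 2 presents the selector and its asymptotic theory. Section 3 gives the lower bounds and their consequence for the theorem of BCS. Section 4 concludes. Proofs are in the Appendix.

## 2 The bandwidth selection method

### 2.1 Closed expressions for the criterion functions

We observe an i.i.d. source sample $(X_i,Y_i)$, $i\le n=n_0$. The covariate has density $f=f^0$, and $m$ and $\sigma^2$ are the conditional mean and variance of $Y$. Independently, we observe i.i.d. target covariates $X_j^1$, $j\le n_1$, with distribution $F^1$ and density $f^1$. Write $G_h=G(\cdot/h)/h$ for any kernel $G$, and set

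$$\hat f_h(x)=\frac1n\sum_iK_h(x-X_i),\qquad N_h(x)=\frac1n\sum_iK_h(x-X_i)\{Y_i-m(x)\}.$$

The Nadaraya–Watson estimator satisfies $\hat m_h-m=N_h/\hat f_h$; we put $\hat m_h=0$ where $\hat f_h=0$. Its risk and the linearized risk of BCS are

$$\mathrm{MISE}(h)=E\int(\hat m_h-m)^2\,dF^1,\qquad \mathrm{MISE}^a(h)=\int\frac{EN_h^2}{f^2}\,dF^1 .$$

Since $\mathrm{MISE}^a(h)\to0$ as $h\to\infty$, the range of $h$ must be restricted. We use

$$H=[\,n^{-1/5}/\log n,\ n^{-1/5}\log n\,].$$

Let $h_{\mathrm{MISE}^a}$ minimize $\mathrm{MISE}^a$ over $H$. Let $h_{\mathrm{MISE}}$ be any point of $H$ at which MISE is within $n^{-3}$ of its infimum over $H$, for instance any minimizer.

To treat both risks together, let $\lambda\in\{0,1\}$. Put $d_h=f$ if $\lambda=0$ and $d_h=K_h*f$ if $\lambda=1$, and define

$$M_\lambda(h)=\int\frac{EN_h^2}{d_h^2}\,dF^1 .$$

Thus $M_0=\mathrm{MISE}^a$, while $M_1$ will stand in for MISE.

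Let $L$ be an even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For pilot bandwidths $g_1\le g_2$, put

$$\check\Psi_\ell(x)=\frac1n\sum_iL_{g_1}(x-X_i)Y_i^\ell,\qquad \check m=\frac{\check\Psi_1}{\check\Psi_0},\qquad W_r=K_h*L_{g_r}-L_{g_r}\quad(r=1,2).$$

Let $\check d_h$ be $d_h$ with $\check\Psi_0$ in place of $f$, and let $Z_i(x)=Y_i-\check m(x)$. The criterion is

$$
\begin{aligned}
\hat M_\lambda(h)=\int\frac{1}{n^2\check d_h(x)^2}\Big[&\sum_{i\ne i'}W_2(x-X_i)\,(2W_1-W_2)(x-X_{i'})\,Z_i(x)Z_{i'}(x)\\
&+\sum_iK_h(x-X_i)^2Z_i(x)^2\Big]\,d\hat F^1(x),
\end{aligned}\tag{1}
$$

where $\hat F^1$ is the empirical distribution of the target sample. The selector $\hat h_\lambda$ is the smallest minimizer of (1) over $H$. If a denominator vanishes, we set $\hat h_\lambda=n^{-1/5}$.

The double sum is a product of two sums minus its diagonal. Given the kernels and pilot estimates, (1) therefore costs $O(n_0n_1)$ operations per bandwidth. It needs neither resampling nor an estimate of $f^1$.

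### 2.2 Asymptotic theory

For $a>0$, let $\|u\|_a$ be the Hölder norm on $\mathbb R$: the sum of the supremum norms of $u,\dots,u^{(k)}$, where $k=\lceil a\rceil-1$, and the Hölder constant of $u^{(k)}$ of exponent $a-k$. Let $\|u\|_0=\|u\|_\infty$. Define

$$b=m''+\frac{2m'f'}{f},\qquad A=\int\frac{\sigma^2}{f}\,dF^1,\qquad B=\int b^2\,dF^1,$$

and $\mu_2=\int t^2K(t)\,dt$, $R(K)=\int K^2$. Throughout, $s>5/2$, $\gamma\ge0$, and we use the following conditions.

**(A1)** $K$ is a symmetric $C^2$ density, and $K,K',K''$ decrease faster than any power.

**(A2)** $\|m\|_s$, $\|f\|_s$, $\|\sigma^2\|_1$ and $E(Y^4\mid X)$ are at most $C_0$.

**(A3)** $f^1$ vanishes outside $[0,1]$, and $\|f^1\|_\gamma\le C_0$.

**(A4)** $f\ge1/C_0$ and $\sigma^2\ge1/C_0$ on $[0,1]$, and $B\ge1/C_0$.

The kernel is fixed and satisfies (A1), as the Gaussian kernel does. Let $\mathcal P(s,\gamma,C_0)$ be the class of models satisfying (A2)–(A4). Limits are taken as $\min(n_0,n_1)\to\infty$.

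#### 2.2.1 Asymptotic expressions for the optimal bandwidths

**Lemma 1** *For large $n$, $M_\lambda$ has a unique minimizer $h_\lambda$ in $H$. Uniformly over $\mathcal P(s,\gamma,C_0)$,*

$$h_\lambda=\Big(\frac{R(K)A}{\mu_2^2B\,n}\Big)^{1/5}\{1+o(1)\}.$$

**Proposition 1** *Uniformly over $\mathcal P(s,\gamma,C_0)$, we have $h_{\mathrm{MISE}}/h_1-1=O(n^{-3/5}\log^2n)$ and*

$$\frac{h_{\mathrm{MISE}}}{h_{\mathrm{MISE}^a}}-1=\frac{\mu_2h_0^2}{5}\Big\{\int\Big(\frac{\sigma^2}{fA}+\frac{3b^2}{2B}\Big)\frac{f''}{f}\,dF^1+o(1)\Big\}.\tag{2}$$

By (2), a root-$n$ selector for the linearized risk is in general only $n^{-2/5}$-accurate for the exact risk. From now on, $(\hat h,h_{\mathrm{OPT}})$ denotes either $(\hat h_0,h_{\mathrm{MISE}^a})$ or $(\hat h_1,h_{\mathrm{MISE}})$. Every result holds for both pairs.

#### 2.2.2 Rate of convergence and limit distribution of the selector

Put

$$\rho^*=n_0^{-4(s-2)/(4s+1)}+n_0^{-(s-2+\gamma)/(2s)},\qquad \rho=n_0^{-1/2}+n_1^{-1/2}+\rho^*.$$

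**Theorem 1** *Take $g_1=n^{-1/(2s)}$ and $g_2=n^{-2/(4s+1)}$. Then*

$$\lim_{T\to\infty}\ \limsup\ \sup_{P\in\mathcal P(s,\gamma,C_0)}P\big(|\hat h/h_{\mathrm{OPT}}-1|>T\rho\big)=0 .$$

For the limit distribution, let $\varphi=bf^1/f$ and $e=y-m(x)$, and define

$$\chi_A(x,y)=(e^2-2\sigma^2)\frac{f^1}{f^2}+A,\qquad \chi_B(x,y)=2e\Big(\varphi''-\frac{\varphi f''}{f}\Big)-\frac{4(m'\varphi f)'}{f},$$

$$\psi_0=\frac15\Big(\frac{\chi_A}{A}-\frac{\chi_B}{B}\Big),\qquad \psi_1=\frac15\Big(\frac{\sigma^2}{fA}-\frac{b^2}{B}\Big).$$

Terms containing $f^1$ are zero outside $[0,1]$. Both $\psi_0(X,Y)$ and $\psi_1(X^1)$ are centred. Call their variances $\Sigma_0$ and $\Sigma_1$, and put $\nu^2=\Sigma_0/n_0+\Sigma_1/n_1$.

**Theorem 2** *Let $s>17/4$ and $\gamma\ge2$, and take $g_1=n^{-1/8}$ and $g_2=n^{-1/9}\log n$. For each $P\in\mathcal P(s,\gamma,C_0)$,*

$$\frac{\hat h}{h_{\mathrm{OPT}}}-1=\frac1{n_0}\sum_i\psi_0(X_i,Y_i)+\frac1{n_1}\sum_j\psi_1(X_j^1)+o_P\big(n_0^{-1/2}+n_1^{-1/2}\big).$$

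*If $\Sigma_0\Sigma_1>0$, then $(\hat h/h_{\mathrm{OPT}}-1)/\nu$ converges in distribution to $N(0,1)$.*

The pilots of Theorem 1 do not involve $\gamma$. Those of Theorem 2 involve neither $s$ nor $\gamma$.

## 3 Limits to the performance of any selector

A selector $\tilde h$ is now any positive measurable function of the two samples.

**Theorem 3** *In (a) and (b), let $C_0$ be sufficiently large, depending on $s$ and $\gamma$.*

*(a) There is $c>0$ such that*

$$\liminf\ \inf_{\tilde h}\ \sup_{P\in\mathcal P(s,\gamma,C_0)}P\big(|\tilde h/h_{\mathrm{OPT}}-1|>c\rho\big)\ge\tfrac14 .$$

*(b) Suppose $s<17/4$ or $\gamma<2$. Fix sample sizes $n_1(n)\to\infty$, a sequence of selectors, and positive numbers $r_n=o(\rho^*)$. There is a fixed $P\in\mathcal P(s,\gamma,C_0)$ under which $\tilde h/h_{\mathrm{OPT}}-1$ is not $O_P(r_n)$. It has standard normal errors and $f\in C^\infty$, and $(m,f^1)$ is a limit of $C^\infty$ pairs in the norm $\|m\|_s+\|f^1\|_\gamma$.*

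*(c) Let $P$ be as in Theorem 2, with conditionally Gaussian errors and $\Sigma_0\Sigma_1>0$. Let $\mathcal N$ consist of the models in $\mathcal P(s,\gamma,2C_0)$ whose source and target laws lie in given Hellinger neighbourhoods of those of $P$. For every sequence of selectors and every $z>0$,*

$$\liminf\ \sup_{Q\in\mathcal N}Q\big(|\tilde h/h_{\mathrm{OPT}}(Q)-1|>z\nu\big)\ge \Pr\{|N(0,1)|>z\}.$$

Theorems 1 and 3(a) identify $\rho$ as the minimax rate, and Theorem 3(c) shows that the variance in Theorem 2 cannot be reduced. The term $\rho^*$ is $O(n_0^{-1/2})$ exactly when $s\ge17/4$ and $\gamma\ge2$.

Now take $s=4$. The model in Theorem 3(b) then has $m\in C^4$, so it satisfies conditions (B2)–(B4) of BCS. Their benchmark bandwidth has order $n_0^{-1/5}$ by their Theorem 3, so it is our $h_{\mathrm{MISE}^a}$. This gives the following.

**Corollary 1** *For $s=4$, $n_1\gtrsim n_0$ and large $C_0$, the minimax rate is $n_0^{-\min\{8/17,\,(2+\gamma)/8\}}$. For any kernel satisfying (A1), no selector has relative error $O_P(n_0^{-1/2})$ at every model satisfying (B2)–(B4) of BCS. Hence their Theorem 4 does not hold as stated.*

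With four derivatives, the exponent ranges from $1/4$ for bounded target densities to $8/17$ for smooth ones. Note also that the pilot $g\asymp n_0^{-1/2}$ in their Theorem 4 makes $(n_0g^5)^{-1}$ diverge, and this quantity governs the variance of an estimated second derivative. Corollary 1 does not affect their closed expressions or their simulations, which use other pilots.

## 4 Conclusions and discussion

Under (A1)–(A4), the difficulty of choosing a bandwidth for matching has four sources: sampling in each of the two populations, estimation of squared curvature, and the interaction of curvature with the roughness of the target. Criterion (1) handles all four at the optimal rate.

Several questions remain. Outside the range of Theorem 2, our pilots require knowledge of $s$. We do not cover $s\le5/2$, several continuous covariates, or a source density that vanishes on the target support. Finally, the results are asymptotic, and the constants in the pilots would need numerical calibration.

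## Appendix

Unless stated otherwise, bounds hold for large $n$, uniformly in $P\in\mathcal P(s,\gamma,C_0)$, $h\in H$ and $x\in[0,1]$. The constants $c,C$ may change from line to line.

Write $D=h\,\partial/\partial h$. Then $DG_h=\dot G_h$, where $\dot G=-(tG)'$ has integral zero. Define

$$\bar K(t)=\int_{|t|}^\infty(z-|t|)K(z)\,dz .$$

Taylor's formula gives $K_h*u-u=h^2\bar K_h*u''$ and $\int\bar K=\mu_2/2$. Applying the dot at most twice to $K$, $K^2$ or $\bar K$ gives bounded, even, rapidly decreasing kernels.

### A Proofs for the optimal bandwidths

**Proof of Lemma 1.** Let $\Psi_\ell=E(Y^\ell\mid X=\cdot)f$ and $c_p=(-m)^p/d_h^2$. Since $\Psi_1=m\Psi_0$,

$$EN_h=h^2(\bar K_h*\Psi_1''-m\,\bar K_h*\Psi_0'').$$

Separating the diagonal of $N_h^2$ yields

$$M_\lambda(h)=(1-n^{-1})h^4B_h+\frac{A_h}{nh},\qquad A_h=\int\alpha_h\,dF^1,\quad B_h=\int\beta_h\,dF^1,\tag{3}$$

where

$$\alpha_h=\sum_{\ell=0}^2\binom2\ell c_{2-\ell}\,(K^2)_h*\Psi_\ell,\qquad \beta_h=\sum_{k,\ell=0}^1c_{2-k-\ell}\,(\bar K_h*\Psi_k'')(\bar K_h*\Psi_\ell'').\tag{4}$$

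Put $\alpha=R(K)\sigma^2/f$ and $\beta=\mu_2^2b^2/4$. The functions $\Psi_0'',\Psi_1''$ are Hölder of exponent $1/2$, the $\Psi_\ell$ are Lipschitz, and $\Psi_1''-m\Psi_0''=fb$. Hence

$$|D^j\alpha_h-1_{\{j=0\}}\alpha|+|D^j\beta_h-1_{\{j=0\}}\beta|\le Ch^{1/2},\qquad j=0,1,2.\tag{5}$$

Define

$$\tilde A_h=A_h-DA_h,\qquad \tilde B_h=4B_h+DB_h,\qquad \Lambda(h)=\log(\tilde A_h/\tilde B_h).$$

By (3), $DM_\lambda(h)$ has the sign of $\log\{(n-1)h^5\}-\Lambda(h)$. By (5), $\Lambda\to\log\{R(K)A/(\mu_2^2B)\}$ and $D\Lambda\to0$ uniformly. The difference is therefore strictly increasing, with a single zero in $H$. ∎

We record a consequence. If $h^\dagger\in H$ solves $\log\{(n-1)h^5\}=\Lambda^\dagger(h)$ for some function $\Lambda^\dagger$, then subtracting the two equations gives

$$\{5+o(1)\}\log(h^\dagger/h_\lambda)=\Lambda^\dagger(h^\dagger)-\Lambda(h^\dagger).\tag{6}$$

**Proof of Proposition 1.** Let $\phi$ be smooth and bounded, with bounded derivatives, and with $\phi(y)=y^{-2}$ for $y\ge1/(4C_0)$. Put $\bar M(h)=\int E\{N_h^2\phi(\hat f_h)\}\,dF^1$.

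Bernstein's inequality gives $P\{\hat f_h(x)<1/(4C_0)\}\le e^{-cnh}$. Given the covariates, $(\hat m_h-m)^2$ and $N_h^2$ have expectations at most $C$ and $Ch^{-2}$. Thus $|\mathrm{MISE}-\bar M|\le n^{-3}$.

For $j\le1$, $D^j\{N_h^2\phi(\hat f_h)\}$ is a linear combination of terms $NN^\circ\Phi$. Here $N=N_h$, $N^\circ\in\{N_h,DN_h\}$, and $\Phi$ is $\phi(\hat f_h)$ or $\phi'(\hat f_h)D\hat f_h$. Replacing $(\hat f_h,D\hat f_h)$ by its mean and taking expectations gives exactly the integrand of $D^jM_1$. Let $\xi$ be the centred version of this pair. By Taylor's formula, the replacement changes each expectation by at most

$$C|E(NN^\circ\xi)|+C\,E(|NN^\circ|\,|\xi|^2).$$

The means of $N$ and $N^\circ$ are $O(h^2)$. Their covariances with $\xi$ are $O(1/n)$, because $|m(X)-m(x)|\le C|X-x|$. The third joint central moment is $O((nh)^{-2})$. By Rosenthal's inequality, the fourth central moments of $N,N^\circ,\xi$ are also $O((nh)^{-2})$. Consequently,

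$$|D^j(\bar M-M_1)|\le C\{h^2/n+(nh)^{-2}\}\le Cn^{-7/5}\log^2n,\qquad j=0,1 .$$

Since $M_1\ge cn^{-4/5}$, we have $\mathrm{MISE}/M_1\to1$ uniformly. By (3) and (5), $t=|\log(h_{\mathrm{MISE}}/h_1)|\to0$. The same formulas give $D^2M_1\ge cn^{-4/5}$, so

$$cn^{-4/5}t^2\le M_1(h_{\mathrm{MISE}})-M_1(h_1)\le Ct\,n^{-7/5}\log^2n+3n^{-3}.$$

This proves the first assertion.

Passing from $\lambda=0$ to $\lambda=1$ multiplies $\alpha_h$ and $\beta_h$ by

$$(f/K_h*f)^2=1-\mu_2h^2f''/f+o(h^2).$$

The $D$-derivative of this factor is $-2\mu_2h^2f''/f+o(h^2)$. Up to $o(h^2)$, then, $\tilde A_h$ changes by $\mu_2h^2\int\alpha f''/f\,dF^1$ and $\tilde B_h$ changes by $-6\mu_2h^2\int\beta f''/f\,dF^1$. Now (6) gives (2). ∎

Because $h_{\mathrm{MISE}}/h_1-1=o(n^{-1/2})$ uniformly, it suffices to prove Theorems 1–3 with $h_\lambda$ in place of $h_{\mathrm{OPT}}$.

### B Proofs for the selector

Both choices of pilots satisfy $n^{-1/5+\varepsilon}\le g_1\le g_2\le n^{-\varepsilon}$ for some $\varepsilon>0$. Put $a=\min(\gamma,s-2,2)$ and

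$$\Delta=g_2^{2(s-2)}+g_1^{s-2+a}+\frac1{ng_2^{9/2}}+\frac{g_1^{a-2}}{ng_2^{5/2}}+\frac1{ng_1^3}+n^{-3/4}.$$

Write $S_gu=L_g*u$. All moments of $L$ of positive order vanish, so $\|u-S_gu\|_\infty\le Cg^r\|u\|_r$ for $r>0$. If $w$ is supported in $[0,1]$ and $\|w\|_a\le C$, then also

$$\|w-S_gw\|_{L^1}\le Cg^a,\qquad \|(S_gw)''\|_{L^2}\le Cg^{a-2}.\tag{7}$$

For $a=0$ this is Young's inequality. For $a>0$, subtract from $w(x-t)$ its Taylor polynomial at $x$ of degree $\lceil a\rceil-1\le1$. The remainder is at most $C|t|^a$ and vanishes for $x$ outside a set of measure $2$. Integrating it against $L_g$ and $(L_g)''$ gives (7).

Let $G,\tilde G\in\{\bar K,\dot{\bar K},\ddot{\bar K}\}$ and $k,\ell\in\{0,1\}$. Define

$$u=G_h*\Psi_k'',\quad v=\tilde G_h*\Psi_\ell'',\quad U_r=G_h*(L_{g_r})'',\quad V_r=\tilde G_h*(L_{g_r})'',$$

and $u_r=S_{g_r}u$, $v_r=S_{g_r}v$. With $(U\otimes V)(y,z)=U(y)V(z)$, set

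$$\hat Q(x)=\frac1{n(n-1)}\sum_{i\ne i'}Y_i^kY_{i'}^\ell\,(U_1\otimes V_2+U_2\otimes V_1-U_2\otimes V_2)(x-X_i,x-X_{i'}).$$

Let $\mathbb P_n-P$ denote the centred source average.

**Lemma 2** *We have $E(\hat Q-uv)^2\le C\{g_2^{2(s-2)}+(ng_1^5)^{-1}\}$. If $\omega$ is deterministic, supported in $[0,1]$, and $\|\omega\|_a\le C$, then*

$$\int\omega(\hat Q-uv)=(\mathbb P_n-P)\zeta+R,\qquad E\zeta^2\le Cg_1^{2a-4},\quad ER^2\le C\Delta^2 .$$

*Here $\zeta(x,y)$ is the sum of*

$$y^k\,G_h*\{S_{g_1}(\omega v_2)+S_{g_2}(\omega v_1)-S_{g_2}(\omega v_2)\}''(x)\tag{8}$$

*and the same expression with $(\ell,\tilde G,u)$ in place of $(k,G,v)$.*

**Proof.** The bias satisfies

$$uv-E\hat Q=(u-u_2)(v-v_2)+(u-u_1)v_2+u_2(v-v_1).\tag{9}$$

The norms $\|u\|_{s-2}$ and $\|v\|_{s-2}$ are bounded, and $\|U_r\|_{L^2}^2+\|V_r\|_{L^2}^2\le Cg_r^{-5}$. The first assertion follows from (9), Hoeffding's decomposition and $ng_1^5\ge1$.

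Next integrate (9) against $\omega$. The first term is $O(g_2^{2(s-2)})$. The Fourier supports give $S_{2g_1}(u-u_1)=0$, so by (7)

$$\Big|\int(u-u_1)\,\omega v_2\Big|=\Big|\int(u-u_1)\{\omega v_2-S_{2g_1}(\omega v_2)\}\Big|\le Cg_1^{s-2+a}.$$

The third term is symmetric to the second.

The linear Hoeffding projection of $\int\omega\hat Q$ is $(\mathbb P_n-P)\zeta$, and (7) bounds $E\zeta^2$. Since $E(Y^2\mid X=\cdot)f$ is bounded, Plancherel's theorem bounds the variance of the degenerate part by

$$\frac C{n^2}\iint_{|\xi|\le2/g_1,\ |\eta|\le2/g_2}\xi^4\eta^4\,|\mathcal F\omega(\xi+\eta)|^2\,d\xi\,d\eta,$$

where $\mathcal F$ is the Fourier transform. Use $\xi^4\le8\eta^4+8(\xi+\eta)^4$ and $|\xi+\eta|\le4/g_1$. The double integral is then at most

$$Cg_2^{-9}\|\omega\|_{L^2}^2+Cg_2^{-5}\|(S_{g_1/4}\omega)''\|_{L^2}^2\le C\big(g_2^{-9}+g_2^{-5}g_1^{2a-4}\big).\qquad∎$$

Since $W_r=h^2\bar K_h*(L_{g_r})''$, criterion (1) has the form (3), with $\hat A_h=\int\hat\alpha_h\,d\hat F^1$ and $\hat B_h=\int\hat\beta_h\,d\hat F^1$. The integrands arise from (4) by three substitutions:

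- $c_p$ becomes $\hat c_p=(-\check m)^p/\check d_h^2$;
- each product of two convolutions becomes the corresponding $\hat Q$;
- $(K^2)_h*\Psi_\ell$ becomes $n^{-1}\sum_i(K^2)_h(\cdot-X_i)Y_i^\ell$.

Let $\mathcal E$ be the event that $\|\check\Psi_\ell-\Psi_\ell\|_\infty\le1/(4C_0)$ for $\ell=0,1$. The bias of $\check\Psi_\ell$ is $O(g_1^s)$. The inequality $\|w\|_\infty^2\le\|w\|_{L^2}\|w'\|_{L^2}$ gives $E\|\check\Psi_\ell-E\check\Psi_\ell\|_\infty^2\le C/(ng_1^2)$. Hence $P(\mathcal E)\to1$ uniformly.

**Lemma 3** *There is $\varepsilon'>0$ such that, for $j=0,1,2$,*

$$D^j(\hat B_h-B_h)=(\mathbb P_n-P)\zeta_{j,h}+1_{\{j=0\}}\int\beta\,d(\hat F^1-F^1)+R_{j,h},$$

*with deterministic functions $\zeta_{j,h}$ and*

$$E\zeta_{j,h}^2\le Cg_1^{2a-4},\qquad E(1_{\mathcal E}|R_{j,h}|)\le C\big(\Delta+n_1^{-1/2}n^{-\varepsilon'}\big).$$

*The same holds for $\hat A_h-A_h$, with $\alpha$ in place of $\beta$.*

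**Proof.** By Leibniz's rule, $D^j\hat\beta_h$ is a finite sum of terms $\hat c\,\hat Q$, and $D^j\beta_h$ is the corresponding sum of terms $c\,uv$. Here $c=\Phi(z)$ and $\hat c=\Phi(\hat z)$, where

$$z=(\Psi_0,\Psi_1,d_h,Dd_h,D^2d_h),$$

$\hat z$ is its pilot estimate, and $\Phi$ is rational. On $\mathcal E$, both $z(x)$ and $\hat z(x)$ lie in a fixed compact convex set on which $\Phi$ is smooth. Put

$$e_1=g_1^s+(ng_1)^{-1/2},\qquad e_2=g_2^{s-2}+(ng_1^5)^{-1/2}.$$

Then $E|\hat z-z|^2\le Ce_1^2$ and $E(\hat Q-uv)^2\le Ce_2^2$.

First integrate against $F^1$, using

$$\hat c\hat Q-cuv=c(\hat Q-uv)+(\hat c-c)uv+(\hat c-c)(\hat Q-uv).$$

Lemma 2 applies to the first term with $\omega=cf^1$, because $c$ is bounded in $C^2$ near $[0,1]$. On $\mathcal E$, the third term has mean absolute value $O(e_1e_2)$.

On $\mathcal E$, the second term equals $\int\nabla\Phi(z)\cdot(\hat z-z)\,uv\,dF^1$, up to an error of mean $O(e_1^2)$. This integral has expectation $O(g_1^s)$. Its centred part is a sum of centred averages of functions

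$$y^\ell\,(\mu*S_{g_1}w)(x).\tag{10}$$

Here $w=\partial_i\Phi(z)\,uvf^1$ is bounded and supported in $[0,1]$, and $\mu$ is the unit mass at $0$ or one of $K_h,\dot K_h,\ddot K_h$. The functions (10) thus have bounded variance. Finally, $g_1^s+e_1^2+e_1e_2\le C\Delta$.

It remains to integrate against $\hat F^1-F^1$. By (5) and the bounds above,

$$E\,1_{\mathcal E}\int\big(D^j\hat\beta_h-1_{\{j=0\}}\beta\big)^2dF^1\le C(e_1^2+e_2^2+h)\le Cn^{-2\varepsilon'}.$$

Conditioning on the source sample shows that replacing $D^j\hat\beta_h$ by $1_{\{j=0\}}\beta$ in this integral costs $O(n_1^{-1/2}n^{-\varepsilon'})$.

For $\hat A_h$, replace $\hat Q$ by $n^{-1}\sum_iG_h(\cdot-X_i)Y_i^\ell$, where $\ell\le2$ and $G$ is $K^2$ dotted at most twice. This estimator is unbiased, with variance $O(1/(nh))$. The first term of the decomposition is exactly the centred average of

$$y^\ell\,G_h*(cf^1)(x),\tag{11}$$

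which has bounded variance. The other steps are unchanged, and $e_1(nh)^{-1/2}\le C\Delta$. ∎

**Proof of Theorem 1.** On any interval of values of $\log h$ of length at least one,

$$\sup|Z|\le\int(|Z|+|DZ|)\,d\log h .\tag{12}$$

Apply (12) on $\mathcal E$ to $\hat B_h-B_h-\int\beta\,d(\hat F^1-F^1)$ and to its $D$-derivative, and likewise for $\hat A_h$. On $H$, this multiplies the bounds of Lemma 3 by $O(\log\log n)$. Those bounds decay like a power of $n$.

Hence the estimated version $\hat\Lambda$ of $\Lambda$ satisfies $\sup_H|\hat\Lambda-\Lambda|=o_P(1)$. With probability tending to one, $D\hat M_\lambda$ is then negative at the left end of $H$ and positive at the right end. So $\hat h$ solves $\log\{(n-1)h^5\}=\hat\Lambda(h)$, and (6) gives $\hat h/h_\lambda\to1$ in probability.

Now apply (12) on $\{|\log(h/h_\lambda)|\le1\}$, where no logarithm is lost. By (6),

$$\log(\hat h/h_\lambda)=O_P\big(n_1^{-1/2}+n^{-1/2}g_1^{a-2}+\Delta\big),$$

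uniformly over the class. For the stated pilots,

$$g_2^{2(s-2)}=\frac1{ng_2^{9/2}}=n^{-4(s-2)/(4s+1)},\qquad g_1^{s-2+a}=n^{-1/2}g_1^{a-2}=n^{-(s-2+a)/(2s)}.$$

The last quantity is at most $\rho$ in each of the cases $a=\gamma$, $a=2$ and $a=s-2$. The fourth term of $\Delta$ is smaller than it, since $ng_2^5\ge1$. The fifth term, $n^{-1+3/(2s)}$, is at most $n^{-1/2}$ if $s\ge3$. If $s<3$, it is at most $n^{-2/5}\le n^{-4(s-2)/(4s+1)}$. ∎

**Proof of Theorem 2.** Here $a=2$, and substituting the pilots shows that $\Delta=o(n^{-1/2})$.

We find the limits of (8), (10) and (11) as $h,g_1,g_2\to0$. Since $s>4$, we have $u_r\to(\int G)\Psi_k''$ and $v_r\to(\int\tilde G)\Psi_\ell''$ in $C^2$. The coefficients $c$ converge in $C^2$ near $[0,1]$, and $f^1$ has a bounded weak second derivative. Therefore $(\omega u_r)''$ and $(\omega v_r)''$ converge in $L^2$. Moreover, convolution with $G_h*L_g$ converges strongly on $L^2$ to multiplication by $\int G$. So $\zeta_{j,h}$ converges in $L^2(P)$, uniformly in $h\in H$.

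For $j\ge1$, each term contains a dotted kernel, either in a factor or in a convolution operator. Its limit is thus zero. For $j=0$, the limit for $\hat B_h$ is $\mu_2^2/4$ times

$$2y\varphi''-2(m\varphi)''-2e\,\varphi f''/f-2b\varphi=\chi_B .$$

The first two terms come from (8), and the last two from the variation of $\check m$ and $\check d_h$ in (10). For $\hat A_h$, the terms (11) give $R(K)e^2f^1/f^2$ and the terms (10) give $-2R(K)\sigma^2f^1/f^2$. After centring, their sum is $R(K)\chi_A$.

Subtract the centred averages of these limits in Lemma 3, and apply (12) on $\{|\log(h/h_\lambda)|\le1\}$. Uniformly there,

$$\hat\Lambda-\Lambda=5\,\mathbb P_n\psi_0+5\int\psi_1\,d\hat F^1+o_P\big(n_0^{-1/2}+n_1^{-1/2}\big).$$

The expansion follows from (6), and the limit law from the central limit theorem for the two independent samples. ∎

### C Proof of Theorem 3

We use the standard testing bound. Suppose that $\log h_\lambda$ under one model differs by at least $2r$ from its value under each member of a finite family. Suppose also that the law of the data under that model is within total variation $1/2$ of the uniform mixture over the family. Then every selector misses $\log h_\lambda$ by at least $r$, with probability at least $1/4$, under one of these models.

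**Reference models.** Fix standard normal errors and a compactly supported $C^\infty$ density $f$ equal to $1/4$ on $[-1,2]$. Then $b=m''$ on $[0,1]$. Let $m_*$ be $C^\infty$ and compactly supported, with $m_*''(x)=1+x$ on $[0,1]$. Let $f_*^1$ be a $C^\infty$ density supported in $[0,1]$ and positive on $J=[1/4,3/4]$.

Let $\mathcal S$ consist of the pairs $(m,f^1)$ such that $\int f^1=1$, the differences $m-m_*$ and $f^1-f_*^1$ are $C^\infty$ and supported in $J$, and

$$\|m-m_*\|_s+\|f^1-f_*^1\|_\gamma<\epsilon_0.$$

Take $\epsilon_0$ so small that $m''\ge1/2$ on $[0,1]$ and $f^1\ge c$ on $J$. The closure $\bar{\mathcal S}$ in this norm is complete, and lies in $\mathcal P(s,\gamma,C_0)$ for large $C_0$.

**Step 1: local perturbations.** Fix any $(m_0,f_0^1)\in\mathcal S$ and a small $\epsilon>0$. Let $\phi\ne0$ be $C^\infty$, supported in $(0,1)$, with $\int\phi=0$. Split $J$ into intervals $[x_k,x_k+\delta]$, and for signs $\vartheta_k=\pm1$ put

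$$q=q_\vartheta=\epsilon\delta^s\sum_k\vartheta_k\,\phi\{(\cdot-x_k)/\delta\}.$$

Then $\|q\|_s\le C\epsilon$ and $\int q''^2\asymp\epsilon^2\delta^{2s-4}$. Both choices of $\delta$ below satisfy $n^{-1/5}=o(\delta)$, because $s>5/2$. By (6) and Lemma 1, we need only compare $\Lambda$ at bandwidths $h\asymp n^{-1/5}$.

Write $B_h=\int(T_hm)^2dF^1$, with the linear map

$$T_hm=d_h^{-1}\{\bar K_h*(mf)''-m\,\bar K_h*f''\}.$$

Since $\|q'''\|_\infty=O(\delta^{s-3})$ and $h=o(\delta)$, we have on $[0,1]$, for $j=0,1$,

$$D^jT_hq=1_{\{j=0\}}\tfrac{\mu_2}2q''+o(\delta^{s-2}),\qquad D^jT_hm_0=1_{\{j=0\}}\tfrac{\mu_2}2m_0''+o(1).\tag{13}$$

With $w=f_0^1\,T_hm_0/d_h$, integration by parts gives

$$\int(T_hm_0)(T_hq)f_0^1=\int q\,\{f\,\bar K_h*w''-w\,\bar K_h*f''\}.$$

The expression in braces and its $D$-derivative are uniformly Lipschitz, and each bump has integral zero. Therefore

$$D^j\int(T_hm_0)(T_hq)f_0^1=O(\delta^{s+1}),\qquad j=0,1.\tag{14}$$

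Finally,

$$A_h=\iint(K^2)_h(x-z)\big[1+\{m(z)-m(x)\}^2\big]f(z)\,d_h(x)^{-2}\,dz\,dF^1(x).$$

For any fixed target density, adding $q$ to $m_0$ thus changes $\tilde A_h$ by $O(h\delta^s+\delta^{2s})=O(\delta^{s+1})$.

**Step 2: the curvature term, for $s<17/4$.** We use a mixture of the type employed by Bickel and Ritov (1988). Take $\delta\asymp n^{-2/(4s+1)}$, and compare $m_0$ with the family $m_0+q_\vartheta$, keeping $f_0^1$ fixed.

By (13) and (14), and since $s+1>2s-4$, each member increases $\tilde B_h$ by at least $c\epsilon^2\delta^{2s-4}$. The change in $\tilde A_h$ is of smaller order. By (6), the values of $\log h_\lambda$ are separated by $c\epsilon^2n^{-4(s-2)/(4s+1)}$.

Let $\vartheta,\vartheta'$ be independent uniform sign vectors. The second moment of the likelihood ratio of the mixture is

$$E_{\vartheta,\vartheta'}\Big(\int e^{q_\vartheta q_{\vartheta'}}f\Big)^n\le e^{Cn\delta^{4s}}\,E\exp\Big(n\epsilon^2\delta^{2s+1}\tfrac14\|\phi\|_{L^2}^2\sum_k\vartheta_k\vartheta_k'\Big)\le\exp\big(Cn\delta^{4s}+C\epsilon^4n^2\delta^{4s+1}\big).$$

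We used $e^y\le1+y+y^2$ for $|y|\le1$, and $\cosh y\le e^{y^2/2}$. The right side is at most $\exp\{o(1)+C\epsilon^4\}$, so the testing bound applies for small $\epsilon$.

**Step 3: the target roughness term, for $\gamma<2$.** Take $\delta\asymp n^{-1/(2s)}$ and all signs equal to $1$. Put $\eta=\delta^{\gamma+2-s}q''$, so that $\int\eta=0$ and $\|\eta\|_\gamma\le C\epsilon$. Compare $m_0+q$ with $m_0-q$, both with target density $f_0^1+\eta$.

The Kullback–Leibler divergence is at most $Cn\epsilon^2\delta^{2s}\le C\epsilon^2$. The terms quadratic in $q$ cancel from the difference of the two values of $\tilde B_h$. By (13) and (14), this difference is

$$(4+D)\,4\int(T_hm_0)(T_hq)(f_0^1+\eta)=4\mu_2^2\int m_0''q''\eta+o(\delta^{s-2+\gamma})\ge c\epsilon^2\delta^{s-2+\gamma}.$$

The change in $\tilde A_h$ is again of smaller order. The testing bound applies with separation $c\epsilon^2n^{-(s-2+\gamma)/(2s)}$.

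**Step 4: smooth paths and part (a).** At a model with Gaussian errors, consider the perturbations

$$f(1+t_0a_1),\qquad m+t_0a_2,\qquad \sigma^2(1+t_0a_3),\qquad f^1(1+t_1a_4).$$

The $a_i$ are smooth and bounded, with bounded derivatives, and $\int a_1f=\int a_4f^1=0$. Put $\theta=\frac15\log(A/B)$.

The functions $\Psi_\ell$ and $f^1$ are polynomials in $t=(t_0,t_1)$, with coefficients as smooth as required for (5). So the convergence in (5) also holds after differentiation in $t$, uniformly near $t=0$. With (6), this gives

$$\log h_\lambda(P_t)-\log h_\lambda(P_0)=t\cdot\nabla_t\theta|_{t=0}+o(|t|)\qquad(t\to0,\ n\to\infty).\tag{15}$$

At $(m_*,f_*^1)$, first perturb only the variance, with $a_3=1$ and $t_0=\epsilon n_0^{-1/2}$. Then $\partial\theta/\partial t_0=1/5$. Next perturb only the target, with $a_4=b^2-B$ on $[0,1]$ and $t_1=\epsilon n_1^{-1/2}$. Then $A=4$ is unchanged, and $\partial B/\partial t_1=\operatorname{Var}\{b^2(X^1)\}>0$. Both divergences are $O(\epsilon^2)$, which gives the lower bounds $cn_0^{-1/2}$ and $cn_1^{-1/2}$.

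For each pair of sample sizes, use the construction belonging to the largest term of $\rho$. The cases excluded in Steps 2 and 3 give terms at most $n_0^{-1/2}$. This proves (a).

**Step 5: part (b).** We use Baire's theorem, as in the proof of the uniform boundedness principle. Enlarging $r_n$ if necessary, assume $r_n\ge n^{-1/2}$. For large integers $k$, let

$$\mathcal C_k=\big\{P\in\bar{\mathcal S}:\ P(|\tilde h/h_\lambda-1|\le kr_n)\ge4/5\ \text{ for all }n\ge k\big\}.$$

For fixed $n$, the law of the data is continuous in $P$ in total variation. Also $h_\lambda$ is continuous in $P$, being the unique minimizer on $H$ of a jointly continuous function. Thus $\mathcal C_k$ is closed.

If the error were $O_P(r_n)$ at every $P\in\bar{\mathcal S}$, these sets would cover $\bar{\mathcal S}$. One of them would then contain a relative ball centred at a point of $\mathcal S$. Apply Step 2 or Step 3 at that centre, according to the larger term of $\rho^*$, with $\epsilon$ so small that all models stay in the ball. For large $n$, one of them has error at least $c\rho^*>kr_n$ with probability at least $1/4$. This contradicts the definition of $\mathcal C_k$.

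**Step 6: part (c).** Use the paths of Step 4 at $P$, with $a_2,a_3$ supported in a neighbourhood of $[0,1]$ on which $\sigma^2\ge c$. Their scores are

$$\phi_0=a_1+a_2e/\sigma^2+a_3(e^2/\sigma^2-1)/2,\qquad \phi_1=a_4 .$$

Differentiating $A$ and $B$ and integrating by parts gives $\nabla_t\theta=(E\psi_0\phi_0,E\psi_1\phi_1)$. The function $\psi_0$ is a centred quadratic polynomial in $e$, whose nonconstant coefficients are supported in $[0,1]$. So $(\phi_0,\phi_1)$ can be chosen arbitrarily close to $(\psi_0,\psi_1)$ in $L^2$.

Take $t_i=\tau/(n_i\nu)$, and pass to a subsequence along which $\Sigma_0/(n_0\nu^2)\to p$. The experiments indexed by $\tau$ are locally asymptotically normal, with information

$$I=p\,E\phi_0^2/\Sigma_0+(1-p)\,E\phi_1^2/\Sigma_1 .$$

Since $|t|=O(\nu)$, (15) shows that the increment of $\nu^{-1}\log h_\lambda$ tends to $\kappa\tau$, where

$$\kappa=p\,E\psi_0\phi_0/\Sigma_0+(1-p)\,E\psi_1\phi_1/\Sigma_1 .$$

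In this situation, the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) bounds the risk for any subconvex loss from below by the risk of $N(0,\kappa^2/I)$. For each fixed $\tau$, the model eventually lies in $\mathcal N$. Apply the theorem to the loss $1_{\{|x|>z'\}}$ with $z'>z$, which absorbs the passage between logarithmic and relative error. Letting $\phi_i\to\psi_i$, so that $\kappa^2/I\to1$, and then $z'\downarrow z$ proves (c). ∎
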